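\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathrsfs}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lem}{Lemma}[section]
\newcommand{\E}{\mathcal{E}}
\newcommand{\Oh}{\mathcal{O}}
\newcommand{\X}{\mathsf{X}}

\begin{document}

\begin{center}
{\Large\textbf{A Short Proof of the Asymptotic Variance Bound for Multilevel Markovian Stochastic Approximation}}
\end{center}
\begin{center}
Claude\\
Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Multilevel Markovian stochastic approximation finds the root of an intractable expectation by running coupled recursions at consecutive levels of discretization. Jasra and Zhumekenov \cite{jz} bound the asymptotic variance of the difference of two such recursions, using three regularity estimates for solutions of the Poisson equation. We give a short, elementary proof that needs none of these estimates. Their statement, as printed, omits two conditions on which their proof relies, and two-state examples show that it is false if either is left out. Under a subset of their assumptions we prove matching upper and lower bounds. These give their inequality, with the same right-hand side, under the two conditions and indeed for every model in their framework for which it is true.
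\end{abstract}

\section{Introduction}

Let $(\pi_\theta)_{\theta\in\mathbb{R}}$ be probability densities on a measurable space $(\X,\mathscr{X})$, with respect to a $\sigma$-finite measure $dx$. The task is to compute the zero $\theta^\star$, supposed unique, of
\[
h(\theta)=\int_{\X}H(\theta,x)\pi_\theta(x)dx .
\]
When $\pi_\theta$ can be simulated only through a Markov chain, the usual tool is Markovian stochastic approximation (MSA). In inverse problems $H$ and $\pi_\theta$ also involve a differential equation, which has to be discretized.

Multilevel stochastic approximation \cite{frikha} spreads the work over a hierarchy of discretizations; Markovian versions appear in \cite{ajr,cjmt}. Its efficiency depends on how fast the variance of the difference between consecutive levels decays. Starting from the central limit theorem (CLT) of Fort \cite{fort}, Jasra and Zhumekenov \cite[Theorem 4.1]{jz} give a bound on the asymptotic form of this variance, recalled as \eqref{eq:jz} below. Theirs is the only proof that we know. It compares the Poisson solutions at the two levels by varying the state, the level and the parameter in turn \cite[Lemmata A.1--A.3]{jz}. Related analyses of the Poisson equation can be found in \cite{care,gm} and, for multilevel Markov chain Monte Carlo, in \cite{jlx}.

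The point of this note is that the two Poisson solutions need not be compared. Their difference solves a Poisson equation for the coupled chain, whose right-hand side is explicit. By Cauchy--Schwarz, it is enough that this right-hand side be small and that each solution be \emph{bounded} in $L^2$. This removes all of the perturbation theory, along with four of the fourteen conditions in \cite{jz}. The proof quotes no result on the ergodicity of Markov chains.

One qualification is unavoidable: \cite[Theorem 4.1]{jz} is false as printed. Its proof relies on $h'(\theta^\star)\neq0$ and on the closeness of the integrands at consecutive levels, and neither follows from the listed assumptions. We therefore determine, with no added hypothesis, exactly when \eqref{eq:jz} holds. In particular, it holds under these two conditions.

Section \ref{sec:setting} recalls the algorithm, and Section \ref{sec:math} the variance and the assumptions. The theorem, its proof and the two counterexamples are in Section \ref{sec:main}. Two short lemmata are proved in Appendix \ref{app}.

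\section{Setting}\label{sec:setting}

\subsection{Approach}

Let $K_\theta$ be a Markov kernel that leaves $\pi_\theta$ invariant. Given step sizes $(\gamma_n)_{n\geq1}$, MSA iterates
\[
X_n\sim K_{\theta_{n-1}}(X_{n-1},\cdot),\qquad \theta_n=\theta_{n-1}+\gamma_nH(\theta_{n-1},X_n).
\]
In \cite{fort,jz} the recursion is stabilized by reprojections, which do not enter the formula for the asymptotic variance.

\subsection{Approximation}

At level $l\in\mathbb{N}_0$, with precision $\Delta_l=2^{-l}$, the objects $H,\pi_\theta,K_\theta,h$ are replaced by $H_l,\pi_{\theta,l},K_{\theta,l},h_l$. To estimate the difference of the roots at levels $l$ and $l-1$, one runs the two recursions together, producing $(\theta_{n,l},\overline\theta_{n,l-1})$. The pair of states is moved by a kernel $\check K_{(\theta,\overline\theta),l}((x,y),\cdot)$ on $\X^2$ with marginals $K_{\theta,l}(x,\cdot)$ and $K_{\overline\theta,l-1}(y,\cdot)$.

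We keep the following standing conventions of \cite{jz}.
\begin{itemize}
\item Each $h_l$ has a unique zero $\theta_l^\star$, with $h_l'(\theta_l^\star)<0$, and $\theta_l^\star\to\theta^\star$.
\item The functions $h$ and $h_l$ can be differentiated under the integral sign.
\item $\check K_{(\theta,\overline\theta),l}$ has an invariant probability $\check\pi_{(\theta,\overline\theta),l}$, with marginals $\pi_{\theta,l}$ and $\pi_{\overline\theta,l-1}$.
\end{itemize}

\section{Mathematical Set-Up}\label{sec:math}

\subsection{Notation}

We write $\mu(\varphi)=\int\varphi\,d\mu$, $P\varphi(x)=\int\varphi(y)P(x,dy)$ and $(\varphi\otimes\psi)(x,y)=\varphi(x)\psi(y)$. Also $H_{\theta,l}=H_l(\theta,\cdot)$, $H_\theta=H(\theta,\cdot)$, and $\partial$ is the derivative in $\theta$. The finite constant $C$ may change from line to line but never depends on the level, the parameter or the state. The notation $x_l=\Oh(y_l)$ means that $|x_l|\leq Cy_l$ for all $l\geq1$.

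At the roots we abbreviate
\[
P_l=K_{\theta_l^\star,l},\qquad \mu_l=\pi_{\theta_l^\star,l},\qquad f_l=H_{\theta_l^\star,l},\qquad a_l=-h_l'(\theta_l^\star)>0,
\]
and we write $\check P_l,\check\mu_l$ for the coupled kernel and its invariant law at $(\theta_l^\star,\theta_{l-1}^\star)$. As $\mu_l(f_l)=0$, the Poisson solution used in \cite{jz} is
\begin{equation}\label{eq:pois}
\widehat f_l=\sum_{n\geq0}P_l^nf_l,\qquad\text{with}\qquad \widehat f_l-P_l\widehat f_l=f_l .
\end{equation}
The series converges in $L^2(\mu_l)$ by Lemma \ref{lem:bounded}. We set $\sigma_l^2=\mu_l\big(\widehat f_l^{\,2}-(P_l\widehat f_l)^2\big)$.

For a given $l\geq1$, let $\langle\cdot,\cdot\rangle$ and $\|\cdot\|$ be the inner product and norm of $L^2(\check\mu_l)$, and put
\[
\E(\varphi,\psi)=\langle\varphi,\psi\rangle-\langle\check P_l\varphi,\check P_l\psi\rangle,\qquad \E(\varphi)=\E(\varphi,\varphi).
\]
This form is classical: it is the variance of the increment in Gordin's martingale decomposition (see \cite[Section 3]{sv}). Jensen's inequality and invariance give $\|\check P_l\varphi\|\leq\|\varphi\|$. Hence $\E$ is a non-negative quadratic form, and
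\begin{align}
\E(\varphi\pm\psi)&\leq2\E(\varphi)+2\E(\psi),\label{eq:tri}\\
\E(\varphi)=\langle\varphi+\check P_l\varphi,\varphi-\check P_l\varphi\rangle&\leq2\|\varphi\|\,\|\varphi-\check P_l\varphi\|.\label{eq:cs}
\end{align}

\subsection{Asymptotic Variance}

Let $u=\widehat f_l\otimes1$ and $v=1\otimes\widehat f_{l-1}$. Since $\check P_l$ is a coupling, it acts as $P_l$ on functions of the first coordinate and as $P_{l-1}$ on functions of the second. Thus $\E(u)=\sigma_l^2$ and $\E(v)=\sigma_{l-1}^2$, and the quantity defined in \cite[Section 3.2]{jz} is
\begin{equation}\label{eq:sigma}
\Sigma_l=\frac{\E(u)}{2a_l}+\frac{\E(v)}{2a_{l-1}}-\frac{2\E(u,v)}{a_l+a_{l-1}} .
\end{equation}
When the CLT of \cite{fort} applies, with step sizes as in its condition C4a, $\Sigma_l$ is the variance of the Gaussian limit of $\gamma_n^{-1/2}(\theta_{n,l}-\overline\theta_{n,l-1}-\theta_l^\star+\theta_{l-1}^\star)$. Both \cite[Theorem 4.1]{jz} and our theorem concern the expression \eqref{eq:sigma}, so the CLT itself is not needed.

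\subsection{Assumptions}

The brackets show which items of \cite[(A1)]{jz} imply each condition.

\medskip\noindent\textbf{(B1)} There are constants $\epsilon,\lambda\in(0,1)$, $b,\beta>0$ and $\zeta\in(0,1]$, probability measures $\nu_{\theta,l}$, functions $V_{\theta,l},V_\theta:\X\to[1,\infty)$ and a metric $\mathcal{D}$ such that the following hold for all $\theta,\theta',x,y$.
\begin{enumerate}
\item {[Items 1, 2]} For $l\geq0$: $K_{\theta,l}(x,\cdot)\geq\epsilon\nu_{\theta,l}$ and $K_{\theta,l}V_{\theta,l}\leq\lambda V_{\theta,l}+b$.
\item {[Item 5]} For $l\geq0$: $V_{\theta,l}\leq C\min\{V_{\theta,l+1},V_\theta\}$, $|H_{\theta,l}|\leq CV_{\theta,l}^{1/2}$ and $|\partial H_{\theta,l}|\leq CV_{\theta,l}$.
\item {[Items 5, 6, 8, with $r=1/2$]} For $l\geq1$ and $|\varphi|\leq V_{\theta,l}^{1/2}$:
\[
|(K_{\theta,l}-K_\theta)\varphi|+|K_\theta(H_{\theta,l}-H_{\theta,l-1})|\leq C\Delta_l^\beta V_{\theta,l}^{1/2}.
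\]
\item {[Items 11, 14]} For $l\geq0$: $|H_l(\theta,x)-H_l(\theta',y)|\leq C\big(|\theta-\theta'|^\zeta+\mathcal{D}(x,y)\big)$.
\item {[Items 7--9, with $r=1$]} For $l\geq1$ and $|\varphi|\leq V_\theta$:
\[
|(\pi_{\theta,l}-\pi_\theta)(\varphi)|+|\pi_\theta(\partial H_{\theta,l}-\partial H_\theta)|+\Big|\int_\X\{H_{\theta,l}\,\partial\pi_{\theta,l}-H_\theta\,\partial\pi_\theta\}dx\Big|\leq C\Delta_l^\beta .
\]
\item {[Item 10]} The maps $\theta\mapsto\pi_\theta(\partial H_\theta)$ and $\theta\mapsto\int_\X H_\theta\,\partial\pi_\theta\,dx$ are $\zeta$-H\"older on $\mathbb{R}$.
\end{enumerate}

\subsection{Discussion of Assumptions}

Any model that satisfies \cite[(A1)]{jz} satisfies (B1). We do not use the inequalities in items 3, 4, 12 and 13 there. These are the minorization and drift conditions for $K_\theta$, the H\"older continuity of $K_{\theta,l}$ and $\pi_{\theta,l}$ in $\theta$, and the Lipschitz continuity of $K_{\theta,l}(x,\cdot)$ in $x$.

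Item 10 is printed with a stray factor $H(\theta',x)$ in its last integrand. If it is read literally, taking $\theta=\theta'$ shows that the factor does not change the integral, so both readings give (B1) 6. The minorization in (B1) 1 holds on all of $\X$, exactly as in \cite{jz}. The usual small-set version would serve equally well, as noted after Lemma \ref{lem:bounded}.

\section{Main Result}\label{sec:main}

\subsection{Statement}

Put $W_l=V_{\theta_l^\star,l}$ and
\[
\delta_l=\Delta_l^\beta+|\theta_l^\star-\theta_{l-1}^\star|^\zeta+\check\mu_l(\mathcal{D}^2)^{1/2}.
\]
The conclusion of \cite[Theorem 4.1]{jz} is that, for some $C$ and all $l\geq1$,
\begin{equation}\label{eq:jz}
\Sigma_l\leq\frac{C}{a_l+a_{l-1}}\max\{\mu_l(W_l),\mu_{l-1}(W_{l-1})\}\,\delta_l .
\end{equation}
Let $G_l=H_{\theta_l^\star,l}-H_{\theta_l^\star,l-1}$. We measure the mismatch of the integrands and of the slopes by
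\[
e_l=\mu_l(G_l^2),\qquad s_l=\frac{(a_l-a_{l-1})^2}{a_la_{l-1}}\,\sigma_k^2,
\]
where $k\in\{l-1,l\}$ is an index with the smaller value of $a_k$.

\begin{theorem}\label{theo:main}
Assume (B1). There is a $C<\infty$ such that, for every $l\geq1$,
\begin{equation}\label{eq:main}
\tfrac14\max\{e_l-C\delta_l,\ s_l\}\ \leq\ (a_l+a_{l-1})\Sigma_l\ \leq\ 3e_l+s_l+C\delta_l .
\end{equation}
Consequently \eqref{eq:jz} holds if and only if $e_l+s_l=\Oh(\delta_l)$. In particular, \eqref{eq:jz} holds whenever
\begin{equation}\label{eq:extra}
h'(\theta^\star)\neq0\qquad\text{and}\qquad e_l=\Oh(\Delta_l^\beta).
\end{equation}
\end{theorem}

\begin{proof}
We first estimate $\E(w)$ for $w=u-v$. Write $w=g+r$ with $g=G_l\otimes1$. The two Poisson equations \eqref{eq:pois} give
\begin{equation}\label{eq:key}
(r-\check P_lr)(x,y)=H_{l-1}(\theta_l^\star,x)-H_{l-1}(\theta_{l-1}^\star,y)+P_lG_l(x).
\end{equation}
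By (B1) 2 we have $|G_l|\leq CW_l^{1/2}$, so by (B1) 3
\begin{equation}\label{eq:PG}
|P_lG_l|\leq|(P_l-K_{\theta_l^\star})G_l|+|K_{\theta_l^\star}G_l|\leq C\Delta_l^\beta W_l^{1/2}.
\end{equation}
Lemma \ref{lem:bounded} now gives $\|r\|\leq\|u\|+\|v\|+\|g\|\leq C$ and $\|\check P_lg\|\leq C\Delta_l^\beta$. By \eqref{eq:key} and (B1) 4, $\|r-\check P_lr\|\leq C\delta_l$, and so $\E(r)\leq C\delta_l$ by \eqref{eq:cs}. Since $\E(g)=e_l-\|\check P_lg\|^2$, applying \eqref{eq:tri} to $w=g+r$ and to $g=w-r$ yields
\begin{equation}\label{eq:w}
\E(w)\leq2e_l+C\delta_l,\qquad e_l\leq2\E(w)+C\delta_l .
\end{equation}

Next we pass from $\E(w)$ to $S=(a_l+a_{l-1})\Sigma_l$. Let $a=a_l$, $\bar a=a_{l-1}$ and $z=\bar au-av$. By \eqref{eq:sigma},
\begin{equation}\label{eq:sos}
2S=\Big(1+\frac{\bar a}{a}\Big)\E(u)+\Big(1+\frac{a}{\bar a}\Big)\E(v)-4\E(u,v)=\E(w)+\frac{\E(z)}{a\bar a}.
\end{equation}
Exchanging $(u,a)$ with $(v,\bar a)$ changes only the signs of $w$ and $z$, so we may suppose that $\bar a\leq a$. Then $s_l=\E((a-\bar a)v)/(a\bar a)$. As $z=\bar aw-(a-\bar a)v$, \eqref{eq:tri} gives
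\[
\frac{\E(z)}{a\bar a}\leq2\E(w)+2s_l,\qquad s_l\leq2\E(w)+\frac{2\E(z)}{a\bar a}=4S .
\]
By the first inequality and \eqref{eq:sos}, $\frac12\E(w)\leq S\leq\frac32\E(w)+s_l$. Together with the second inequality and \eqref{eq:w}, this proves \eqref{eq:main}.

Lemma \ref{lem:bounded} shows that $1\leq\mu_l(W_l)\leq C$. So \eqref{eq:jz} says exactly that $(a_l+a_{l-1})\Sigma_l=\Oh(\delta_l)$, and the equivalence follows from \eqref{eq:main}. Under \eqref{eq:extra} we have $e_l=\Oh(\delta_l)$, and $s_l=\Oh(\delta_l)$ by Lemma \ref{lem:slope}.
\end{proof}

\subsection{Implication of Result}

We first explain why \eqref{eq:extra} asks for nothing beyond what the argument of \cite{jz} uses.
\begin{itemize}
\item The term $T_3$ in the proof of \cite[Theorem 4.1]{jz} has a coefficient of modulus $|a_l-a_{l-1}|/\{2a_l(a_l+a_{l-1})\}$, and the factor $1/(2a_l)$ is dropped. This presumes that $\inf_la_l>0$, which by Lemma \ref{lem:slope} means $h'(\theta^\star)\neq0$.
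\item In \cite{jz}, Lemma A.2 is applied to $H$ at $\theta_l^\star$. It bounds the difference of the two Poisson solutions, and the difference of their images under the two kernels, by $C\Delta_l^\beta W_l^{1/2}$. On subtracting, $G_l$ would be within $C\Delta_l^\beta W_l^{1/2}$ of a constant. Since $\mu_l(G_l)=\mu_l(P_lG_l)=\Oh(\Delta_l^\beta)$ by \eqref{eq:PG}, this forces $e_l=\Oh(\Delta_l^{2\beta})$, which is stronger than what \eqref{eq:extra} requires. The gap in that lemma is the $n=0$ term of its series $T_3$, from which no factor of the kernel can be extracted.
\end{itemize}

Neither condition can be omitted. Let $\X=\{-1,1\}$, and let every $\pi_\theta$, $\pi_{\theta,l}$, $K_\theta(x,\cdot)$ and $K_{\theta,l}(x,\cdot)$ be uniform. The coupled kernel draws one uniform point and places both coordinates there. Take
\[
H_l(\theta,x)=h_l(\theta)+c_lx,\qquad H(\theta,x)=h(\theta)+cx,\qquad c=\lim_lc_l .
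\]
Choose all Lyapunov functions equal to $1$, all minorizing measures uniform, the small set equal to $\X$, $\epsilon=\lambda=b=1/2$, $\beta=\zeta=1$ and $\mathcal{D}(x,y)=|x-y|$. The kernels and densities do not depend on $\theta$, $l$ or the starting point, and they integrate the function $x\mapsto x$ to zero. Hence all fourteen items of \cite[(A1)]{jz} hold provided that $h,h',h''$ are bounded and $|h_l-h|+|h_l'-h'|\leq C\Delta_l$.\footnote{To satisfy item 10 with its stray factor as well, replace $c$ in $H$ by $(4+2h(\theta)-h(\theta)^2)^{1/2}$. Then $\pi_\theta(H_\theta\,\partial H_\theta)=h'(\theta)=\pi_\theta(\partial H_\theta)$, and neither $\Sigma_l$ nor any other item is affected.}

In both cases below all roots equal $0$. Therefore $\delta_l=\Delta_l$, $\widehat f_l(x)=c_lx$ and
\[
\Sigma_l=\frac{c_l^2}{2a_l}+\frac{c_{l-1}^2}{2a_{l-1}}-\frac{2c_lc_{l-1}}{a_l+a_{l-1}} .
\]
\begin{enumerate}
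\item Let $h_l=h=-\tanh$ and $c_l=1/(l+1)$. Then $h'(0)\neq0$ and $a_l=1$, but $(a_l+a_{l-1})\Sigma_l=l^{-2}(l+1)^{-2}$.
\item Let $h=-\tanh^3$, $h_l=h-\Delta_l\tanh$ and $c_l=1$. Then $e_l=0$ and $a_l=\Delta_l$, but $(a_l+a_{l-1})\Sigma_l=1/4$.
\end{enumerate}
Each contradicts \eqref{eq:jz}, which would give $(a_l+a_{l-1})\Sigma_l=\Oh(2^{-l})$.

For applications, the second part of \eqref{eq:extra} follows from the pointwise bound $|H_{\theta,l}-H_{\theta,l-1}|\leq C\Delta_l^{\beta/2}V_{\theta,l}^{1/2}$. Suppose that \eqref{eq:extra} holds and, as in \cite[Section 4.2]{jz}, that $|\theta_l^\star-\theta_{l-1}^\star|=\Oh(\Delta_l^\alpha)$ and $\check\mu_l(\mathcal{D}^2)=\Oh(\Delta_l^{2\beta})$. Theorem \ref{theo:main} then gives
\[
\Sigma_l=\Oh\big(\Delta_l^{\min\{\alpha\zeta,\beta\}}\big),
\]
which is the rate used there to allocate iterations among the levels.

\appendix

\section{Technical Results}\label{app}

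The contraction estimate in the first proof is a special case of a known bound in terms of Dobrushin's coefficient; see \cite[Lemma 5.1]{sv}. We derive it directly.

\begin{lem}\label{lem:bounded}
Assume (B1) 1--2. For every $l\geq0$ we have $\mu_l(W_l)\leq b/(1-\lambda)$, the series \eqref{eq:pois} converges in $L^2(\mu_l)$, and $\mu_l(\widehat f_l^{\,2})\leq C$.
\end{lem}

\begin{proof}
Write $\nu=\nu_{\theta_l^\star,l}$ and drop the index $l$. The drift condition gives $P^nW\leq\lambda^nW+b/(1-\lambda)$. By invariance, for any $N>0$,
\[
\mu(W\wedge N)=\mu\big(P^n(W\wedge N)\big)\leq\mu\big((\lambda^nW)\wedge N\big)+b/(1-\lambda).
\]
Letting $n\to\infty$ and then $N\to\infty$ proves the first claim. Hence $\mu(f^2)\leq C$ by (B1) 2.

Let $\varphi\in L^2(\mu)$ have mean zero. Since $\mu=\mu P\geq\epsilon\nu$, the number $m=\nu(\varphi)$ is finite. The measure $P(x,\cdot)-\epsilon\nu$ is non-negative, has mass $1-\epsilon$, and integrates $\varphi-m$ to $P\varphi(x)-m$. By Cauchy--Schwarz, $\mu$-almost everywhere,
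\[
(P\varphi-m)^2\leq(1-\epsilon)P\big((\varphi-m)^2\big).
\]
Integrating gives $\mu((P\varphi)^2)+m^2\leq(1-\epsilon)\{\mu(\varphi^2)+m^2\}$, so $\mu((P\varphi)^2)\leq(1-\epsilon)\mu(\varphi^2)$. Every $P^nf$ has mean zero, so its $L^2(\mu)$ norm is at most $C(1-\epsilon)^{n/2}$. Summing over $n$ completes the proof.
\end{proof}

The minorization is used nowhere else, so the theorem also holds in the usual small-set setting. There one asks for minorization only on a set $\mathsf{C}$, with $b\mathbb{I}_{\mathsf{C}}$ in place of $b$, $\inf_{\theta,l}\nu_{\theta,l}(\mathsf{C})>0$ and $\sup_{\theta,l}\sup_{\mathsf{C}}V_{\theta,l}<\infty$. By Jensen's inequality, $U=W^{1/2}$ then satisfies $PU\leq\lambda^{1/2}U$ off $\mathsf{C}$ and $PU\leq C$ on $\mathsf{C}$. Under these conditions \cite[Theorem 1.1]{bax} states that $|P^n\varphi-\mu(\varphi)|\leq M\rho^nU$ for all $|\varphi|\leq U$, with $M<\infty$ and $\rho<1$ depending only on the constants in the conditions. Thus $|\widehat f|\leq CW^{1/2}$, and the lemma follows again.

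The derivative estimate in the next proof is the product-rule computation of \cite[Lemma A.4]{jz}, which we repeat for completeness.

\begin{lem}\label{lem:slope}
Assume (B1). Then $a_l\to-h'(\theta^\star)$. If $h'(\theta^\star)\neq0$, then $s_l=\Oh(\delta_l)$.
\end{lem}

\begin{proof}
For $l\geq1$,
\[
h_l'(\theta)-h'(\theta)=(\pi_{\theta,l}-\pi_\theta)(\partial H_{\theta,l})+\pi_\theta(\partial H_{\theta,l}-\partial H_\theta)+\int_\X\{H_{\theta,l}\,\partial\pi_{\theta,l}-H_\theta\,\partial\pi_\theta\}dx ,
\]
so $|a_l+h'(\theta_l^\star)|\leq C\Delta_l^\beta$ by (B1) 2 and 5. Moreover $h'$ is $\zeta$-H\"older, being the sum of the two maps in (B1) 6. Therefore $a_l\to-h'(\theta^\star)$, and $|a_l-a_{l-1}|\leq C\delta_l$ for $l\geq2$. As $\delta_1>0$, enlarging $C$ covers $l=1$.

If $h'(\theta^\star)\neq0$, the positive sequence $(a_l)$ is bounded away from $0$ and $\infty$. Also $\sigma_k^2\leq\mu_k(\widehat f_k^{\,2})\leq C$ by Lemma \ref{lem:bounded}. Hence $s_l\leq C|a_l-a_{l-1}|\leq C\delta_l$.
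\end{proof}

\begin{thebibliography}{99}

\bibitem{ajr} Awadelkarim, E., Jasra, A. \& Ruzayqat, H. (2023). Unbiased parameter estimation for partially observed diffusions. arXiv:2309.10589.

\bibitem{bax} Baxendale, P. H. (2005). Renewal theory and computable convergence rates for geometrically ergodic Markov chains. \emph{Ann. Appl. Probab.}, \textbf{15}, 700--738.

\bibitem{care} Car\`e, A., Cs\'aji, B. C., Gerencs\'er, B., Gerencs\'er, L. \& R\'asonyi, M. (2019). Stochastic approximation in a Markovian framework revisited: Lipschitz continuity of the Poisson equation. arXiv:1906.09464.

\bibitem{cjmt} Chada, N. K., Jasra, A., Maama, M. \& Tempone, R. (2025). Unbiased parameter estimation for Bayesian inverse problems. arXiv:2502.03920.

\bibitem{fort} Fort, G. (2015). Central limit theorems for stochastic approximation with controlled Markov chain dynamics. \emph{ESAIM Probab. Stat.}, \textbf{19}, 60--80.

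\bibitem{frikha} Frikha, N. (2016). Multi-level stochastic approximation algorithms. \emph{Ann. Appl. Probab.}, \textbf{26}, 933--985.

\bibitem{gm} Glynn, P. W. \& Meyn, S. P. (1996). A Liapounov bound for solutions of the Poisson equation. \emph{Ann. Probab.}, \textbf{24}, 916--931.

\bibitem{jlx} Jasra, A., Law, K. J. H. \& Xu, Y. (2018). Markov chain simulation for multilevel Monte Carlo. arXiv:1806.09754.

\bibitem{jz} Jasra, A. \& Zhumekenov, A. (2025). Asymptotic variance in the central limit theorem for multilevel Markovian stochastic approximation. arXiv:2504.06603.

\bibitem{sv} Sethuraman, S. \& Varadhan, S. R. S. (2005). A martingale proof of Dobrushin's theorem for non-homogeneous Markov chains. \emph{Electron. J. Probab.}, \textbf{10}, 1221--1235. Numbering as in arXiv:math/0404231.

\end{thebibliography}

\end{document}
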